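# Nonlinear filtering for minimizing team mean-squared error: which graphs and weight matrices are tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who observe a finite hidden Markov model, exchange measurements with delay over a directed graph, and minimize a team mean-squared error with weight matrix $\mathbf I+\lambda M$. Afshari and Mahajan solved the linear Gaussian version on strongly connected graphs and left the nonlinear version open. We classify every fixed pair of a graph and a rational positive semi-definite matrix $M$. The null space of $M$ determines certain groups of agents, which we call *knots*. If every knot has a member whose measurements eventually reach all its other members, a randomized filter achieves $(1+\varepsilon)$ times the minimum error plus $\beta$. For fixed $\varepsilon$, it runs in time polynomial in the model size, the horizon, $\lambda$, and $1/\beta$. If some knot has no such member and one-way functions exist, then for every $\delta>0$ no polynomial-time filter is within a factor $O(\lambda^{1-\delta})$ of the minimum on all models. Conditional means are always within a factor $O(\lambda)$. In particular, the spacing error of a platoon is tractable on every graph. Under the same assumption, the centroid error of a formation is tractable exactly when every three agents include one that reaches the other two.

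## I. Introduction

When agents with different information are judged by a coupled quadratic error, their best estimates are not conditional means. Afshari and Mahajan [1] call the best estimates *minimum team mean-squared error* (MTMSE) estimates. They compute them for linear Gaussian systems, and they propose general processes and measurement channels as the next problem.

A small example shows what changes outside the Gaussian setting. Three agents observe a finite Markov chain. Agent $i$ uses its information $I_i$ to form an estimate $\hat z_i$ of a function $\xi_i$ of the state. With $e_i=\xi_i-\hat z_i$, the team error is

$$
\mathbb E\Big[e_1^2+e_2^2+e_3^2+\lambda\Big(\frac{e_1+e_2+e_3}{3}\Big)^2\Big].
\tag{1}
$$

The optimal estimates satisfy

$$
(9+\lambda)\hat z_1=\mathbb E\big[\,9\xi_1+\lambda(\xi_1+\xi_2+\xi_3-\hat z_2-\hat z_3)\mid I_1\big]
$$

and two symmetric equations. There is one unknown for each measurement history, so this linear system grows exponentially with time.

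Compare two communication graphs, both with unit delays.

- *Broadcast:* agent 1 sends its measurements to agents 2 and 3.
- *Fusion:* agents 2 and 3 send their measurements to agent 1.

For Gaussian models, both problems reduce to linear systems of polynomial size [2]. For finite hidden Markov models, we show that the broadcast problem can be solved to any fixed accuracy in time polynomial in the model size, the horizon, and $\lambda$. For the fusion problem, a polynomial-time filter with a substantially better worst-case guarantee than the minimum mean-squared error (MMSE) estimate would invert every candidate one-way function. Both problems are convex, and in both each agent can compute its posterior in polynomial time.

This leads to the question that we answer: *for which graphs and weight matrices can nonlinear MTMSE filtering be carried out efficiently?*

### A. Literature overview

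Radner [2] gave the optimality conditions for quadratic teams. Linear Gaussian team filters were obtained without communication in [3], [4], and on strongly connected graphs in [1]. For general distributions, Başar [5] obtained optimal strategies as limits of an iteration. For coordination costs, Golub and Morris [7], building on Samet [6], expressed them as series of iterated expectations driven by a Markov chain on signals. Their series is the base case of our filter.

Teams with finite action sets are NP-hard [9], but those problems are not convex. Bayesian inference from the actions of neighbors is also hard [10]. In our model raw measurements are forwarded, and inference by a single agent is easy.

The closest complexity results concern large linear systems. Andoni, Krauthgamer, and Pogrow [11] use the random walks of Ulam and von Neumann to estimate one coordinate of the solution of a diagonally dominant system. They also prove a query lower bound for general positive definite systems. Harrow, Hassidim, and Lloyd [12] encode quantum circuits in well-conditioned systems. Hardness for particular structured families appears in [13], [14]. These works do not treat hidden Markov models or the constraints that a communication graph places on the system.

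We borrow several other ideas: conditioning on common information [1], [8], linearity testing [15], spectral synthesis on lattices [16], inversion by hashing [17], and fictitious-space preconditioning [18].

### B. Contributions of the paper

We give one criterion for every fixed directed graph with positive delays and every fixed rational positive semi-definite coupling matrix, including vector-valued estimates. The matrix determines the knots, and the graph must give each knot a root.

When the criterion holds, we construct a randomized approximation scheme (Theorem 1). It needs neither strong connectivity nor mixing of the Markov chain.

When the criterion fails and one-way functions exist, we show that the exponent of $\lambda$ in the guarantee of the MMSE estimate cannot be improved in polynomial time (Theorem 2). The main tool is a finite linearity test that every knot enforces on the estimates of its members (Lemma 4).

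### C. Notation

The agents form the set $N=\{1,\dots,n\}$. A vector $v\in\mathbb R^d$, with $d=d_1+\dots+d_n$, has one block $v_i\in\mathbb R^{d_i}$ for each agent. For a subspace $U$ and a set $C\subseteq N$, let

$$
U_i=\{v_i:v\in U\},\qquad U[C]=\{v\in U: v_i=0\text{ for all }i\notin C\}.
$$

The *support* of $U$ is $\{i:U_i\ne0\}$. Subscripts $\mathbb R$ and $\mathbb C$ denote extension of scalars. Row $\alpha$ of a matrix $G$ is $G_{\alpha\bullet}$. The letter $c$ and the constants in $O(\cdot)$ may depend on the graph and on $M$, but not on the instance.

## II. Nonlinear MTMSE filtering

### A. Model and problem formulation

*1) Observation model.* The state $x(t)$ is a Markov chain on a finite set. Agent $i$ observes $y_i(t)$, the output of a memoryless channel with input $x(t)$ and a finite alphabet. The channels are independent given the state.

The agents forward all measurements along a directed graph $\mathcal G$ whose edges have positive integer delays. Let $\tau_{ji}$ be the least total delay of a path from $j$ to $i$, with $\tau_{ii}=0$ and $\tau_{ji}=\infty$ if there is no path. We say that $j$ *reaches* $i$ if $\tau_{ji}<\infty$. At time $T$, agent $i$ knows

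$$
I_i=\{y_j(t): j\in N,\ 1\le t\le T-\tau_{ji}\}.
$$

*2) Estimation cost.* The target $\xi\in[-1,1]^d$ is a given function of $x(T)$. Agent $i$ generates $\hat z_i\in\mathbb R^{d_i}$ from $I_i$. The team error is

$$
J(\hat z)=\mathbb E\big[(\xi-\hat z)^\intercal S(\xi-\hat z)\big],\qquad S=\mathbf I+\lambda M,
$$

and $J^*$ is its minimum over all strategies. Both applications in [1] have weight matrices of this form.

*3) Problem formulation.* We make the following assumptions.

- **(A1)** The graph, its delays, and the rational positive semi-definite matrix $M$ are fixed.
- **(A2)** An *instance* consists of rational tables for the initial law, the transitions, the channels, and the target, together with positive integers $T$ and $\lambda$. Its *size* $\sigma$ is the bit length of the tables plus $T+\lambda$.

A *filter* is a randomized algorithm that maps the instance, the index $i$, and the value of $I_i$ to $\hat z_i$. The agents may share random bits that are independent of the process. The error $J$ includes the average over all random bits.

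**Problem 1.** Given $\mathcal G$ and $M$, determine how close to $J^*$ a filter that runs in time polynomial in $\sigma$ can come on all instances.

The baseline is the MMSE estimate $\hat z_i^{\rm mmse}=\mathbb E[\xi_i\mid I_i]$. It minimizes $\mathbb E\|\xi-\hat z\|^2$, and $\mathbf I\le S\le(1+\lambda\|M\|)\mathbf I$. Hence

$$
J(\hat z^{\rm mmse})\le(1+\lambda\|M\|)\,J^*.
\tag{2}
$$

**Remark 1.** Estimates do not affect the process, so minimizing the sum of the errors over time separates into one such problem for each time, as in [1].

### B. Knots and roots

Let $V=\{v\in\mathbb Q^d:Mv=0\}$. These are the error patterns that the coupling term does not penalize.

A rational subspace $U$ *splits* into *summands* $U'$ and $U''$ if $U=U'+U''$ and $U'_i\cap U''_i=0$ for every $i$. Equivalently, each agent can change its own coordinates so that $U'$ and $U''$ occupy disjoint sets of coordinates. In that case $U[C]$ splits into $U'[C]$ and $U''[C]$ for every $C$. A nonzero subspace is *indecomposable* if it does not split into two nonzero rational summands.

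**Definition 1.** A set $C\subseteq N$ is a *knot* of $V$ if $V[C]$ has an indecomposable summand, possibly $V[C]$ itself, of dimension at least two and with support $C$. A *root* of a set $C$ is a member of $C$ that reaches every member of $C$.

Knots depend only on $M$, and roots depend only on $\mathcal G$. The paths from a root may pass through agents outside $C$.

**Lemma 1.** *Let $B$ be indecomposable with support $C$ and $\dim B\ge2$. Let $K_i=\{v\in B:v_i=0\}$. Then $\sum_{i\in C}K_i=B$ and $|C|\ge3$.*

*Proof.* Suppose that a hyperplane $H$ of $B$ contains every $K_i$, $i\in C$. Take $b\in B\setminus H$. If $b_i=v_i$ for some $v\in H$ and $i\in C$, then $b-v\in K_i\subseteq H$, which is false. So $B$ splits into $H$ and $\mathbb Qb$, a contradiction.

If $C=\{i\}$, then $K_i=0$, which contradicts the first claim. If $C=\{i,j\}$, then $B$ splits into the proper subspaces $K_i$ and $K_j$. ∎

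### C. Main results for Problem 1

**Theorem 1.** *Assume (A1) and (A2), and suppose that every knot has a root. For all $\varepsilon,\beta\in(0,1)$ there is a filter, using only private randomness, that achieves*

$$
J\le(1+\varepsilon)J^*+\beta
$$

*on every instance and runs in time $\sigma^{O(1+\log(1/\varepsilon))}\beta^{-O(1)}$.*

The proof is given in Appendix A.

A *one-way function* is a polynomial-time computable function $\mathsf F$ for which no randomized polynomial-time algorithm finds a preimage of $\mathsf F(v)$, for uniform $v\in\{0,1\}^k$, with non-negligible probability.

**Theorem 2.** *Assume (A1) and (A2), and suppose that some knot has no root. If one-way functions exist, then for all constants $c_0,\delta>0$, no polynomial-time filter achieves*

$$
J\le c_0\,\lambda^{1-\delta}(J^*+1)
\tag{3}
$$

*on every instance.*

*The same holds for quantum polynomial-time filters, and for polynomial-size circuits designed for each instance with unlimited offline computation, provided that the one-way function is secure against the corresponding class.*

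The proof is given in Appendix B. By (2), the exponent in (3) is the best possible.

We call $(\mathcal G,M)$ *tractable* if the conclusion of Theorem 1 holds. If one-way functions exist, then $(\mathcal G,M)$ is tractable if and only if every knot has a root.

### D. Roadmap of the proofs

The filter is built by induction on $V$. A one-dimensional summand asks only for agreement among agents, and a random walk over trajectories handles it. A larger indecomposable summand has a root. All but a bounded window of the root's information is common to that group, so its strategy has polynomially many parameters once the common information is given. Eliminating these parameters leaves a problem with one agent fewer.

For the lower bound, we design measurements under which any good strategy carries out a sequence of orthogonal transformations on a vector with exponentially many entries. The knot enforces the linear relations, and its members take turns carrying the entries from one transformation to the next. Because there is no root, the forwarded measurements can be arranged to reveal nothing that would break these links.

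## III. Some illustrative examples

All necessity claims in this section assume that one-way functions exist.

### A. Centroid error in a UAV formation

Let $d_i=1$ and $M=\mathbf 1\mathbf 1^\intercal/n^2$, as in (1). For nonempty $C$, the space $V[C]$ consists of the vectors supported in $C$ with zero sum, and has dimension $|C|-1$. Two nonzero summands would have disjoint supports and total dimension at most $|C|-2$. So the knots are exactly the sets of three or more agents. The broadcast graph of Sec. I is therefore tractable, and the fusion graph is not.

**Corollary 1.** *If every set of three agents has a root, then $(\mathcal G,M)$ is tractable for every $M$. Otherwise, Theorem 2 applies to the centroid error.*

*Proof.* By Lemma 1, it suffices to show that every set $C$ with $|C|\ge3$ has a root. Let $j\in C$ reach the largest number of members of $C$, and suppose that it misses $i\in C$. A triple in $C$ containing $i$ and $j$ has a root. That root reaches $i$ and everything that $j$ reaches, a contradiction. The second claim follows from the description of the knots above. ∎

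### B. Spacing errors in a vehicular platoon

For the coupling term $\sum_i(e_i-e_{i+1})^2$ of [1], $V$ is spanned by $\mathbf 1$. There are no knots, so every graph is tractable, including the graph with no edges.

Now let $n\ge3$ and penalize the errors in the *differences* of adjacent gaps, $\sum_i(e_{i-1}-2e_i+e_{i+1})^2$. Then $V$ is the plane of affine sequences. A nonzero affine sequence has at most one zero. Hence $V$ is indecomposable and $\dim V[C]\le1$ for $C\ne N$. The only knot is $N$, so the problem is tractable exactly when some vehicle reaches all the others.

### C. Shape error in a planar formation

Let $d_i=2$ and $n\ge4$, and place the agents at distinct rational points. Suppose that $V$ is the three-dimensional space of infinitesimal rigid motions. The spaces $V[N\setminus\{i\}]$ are distinct lines, namely the rotations about each agent.

If $V$ split into three lines, each of these $n$ lines would be one of the three. So $V$ has an indecomposable summand of dimension at least two. This summand lies in none of the lines, so its support is $N$. Again $N$ is the only knot, and the problem is tractable exactly when some agent reaches all the others.

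## IV. Discussion of the results

### A. The role of common information

In [1], strong connectivity makes all old measurements common to the whole team. Theorem 1 needs less. Information must become common only within each knot, and only from one of its members.

The direction of communication matters. In the fusion graph one agent eventually learns every measurement, yet no measurement is known to all three agents.

### B. Scope of the results

Theorem 1 is a complexity result. Its filter revisits the measurement history and is not a finite-dimensional recursion. The degree of its running time depends on $\mathcal G$, the delays, and $M$. The time is polynomial in $\lambda$, not in $\log\lambda$.

Theorem 2 is conditional, and it is a worst-case statement over models, with $\lambda$ growing polynomially. Within each hard model, however, it concerns the expected error. A filter cannot avoid it by giving up on rare histories.

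## V. Conclusion

For finite hidden Markov models, and assuming one-way functions, each fixed pair of a graph and a coupling matrix falls into one of two classes. If every knot has a root, the MTMSE can be approached to any fixed accuracy in polynomial time. Otherwise, no polynomial-time filter improves the exponent of $\lambda$ in the guarantee of the conditional mean. Recursive implementations for the first class, and the case of continuous state spaces, remain open.

## Appendix A. Proof of Theorem 1

### A. Preliminary results

Let $\omega$ be a trajectory of states and measurements up to time $T$ that has positive probability. Let $\mathcal H$ be the space of functions $f(\omega,a)$, where $a$ ranges over the $d$ coordinates. Put $\|f\|^2=\mathbb E\sum_af(\omega,a)^2$ and $\|f\|_S^2=\langle f,Sf\rangle$.

Let $\mathcal Z_i$ consist of the functions of $I_i$ that are supported on the coordinates of agent $i$. The orthogonal projection $\Pi_i$ onto $\mathcal Z_i$ is a conditional expectation. Put $\mathcal Z=\bigoplus_i\mathcal Z_i$ and $\Pi=\sum_i\Pi_i$. Then $J^*=\min_{z\in\mathcal Z}\|\xi-z\|_S^2$.

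Given values for any subset of the measurements, we can compute their probability and draw $\omega$ conditionally on them in polynomial time, by forward filtering and backward sampling [19]. We treat draws from explicit rational distributions as exact. With fair coins, use rejection sampling and output zero if a draw fails too often. All numbers below have bit length bounded by the running time, so a polynomial overhead makes the effect on $J$ an arbitrarily small fraction of $\beta$.

A *sampler* is a randomized procedure that maps $(\omega,a)$ to a rational number $q$ and a new point $(\omega',a')$. Its *mean* is the operator $(\mathcal Tf)(\omega,a)=\mathbb E[qf(\omega',a')\mid\omega,a]$. It has *weight* $w$ if

$$
\mathbb E\sum_a\mathbb E\big[q^2f(\omega',a')^2\mid\omega,a\big]\le w^2\|f\|^2\quad\text{for all }f.
\tag{4}
$$

This implies $\|\mathcal T\|\le w$. We use four constructions.

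1. For $\Pi$, redraw $\omega$ given the information of the agent that owns $a$, and set $q=1$, $a'=a$. The weight is $1$.
2. For a rational matrix $A$, choose $a'$ uniformly and set $q=dA_{aa'}$, $\omega'=\omega$. The weight is $\sqrt d\|A\|$. For $A=\mathbf 1\mathbf 1^\intercal/d$ it is $1$.
3. For a product, run the samplers in succession and multiply their coefficients. Two applications of (4) show that the weights multiply.
4. For a sum of two operators, choose one at random and double $q$. The weight is $(2w_1^2+2w_2^2)^{1/2}$.

For nonempty $C\subseteq N$, let $I_C^{\rm com}=\bigcap_{i\in C}I_i$. An operator $\mathcal T$, defined for each instance, belongs to $\mathfrak A_C$ if for every $\eta\in(0,1)$ both $\mathcal T$ and $\mathcal T^*$ have samplers with these properties:

- the mean is within $\eta$ of the operator in operator norm;
- the weight is $\sigma^{O(1)}$, independently of $\eta$;
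- the running time is $(\sigma/\eta)^{O(1)}$;
- the measurements in $I_C^{\rm com}$ are never changed.

The class $\mathfrak A_C$ is closed under sums, products, and adjoints. It contains $\mathfrak A_{C'}$ for every nonempty $C'\subseteq C$. A product of $k$ operators from a fixed list has samplers of weight $\sigma^{O(k)}$ and running time $(\sigma^k/\eta)^{O(1)}$, obtained by using accuracy $\eta\sigma^{-O(k)}$ for each factor.

**Lemma 2.** *Let $j$ be a root of $C$. Let $\mathcal W\in\mathfrak A_C$ be self-adjoint, with $\langle u,\mathcal Wu\rangle\ge\|u\|^2$ on $\mathcal Z_j$. Let $\mathcal W_j$ be the restriction of $\Pi_j\mathcal W$ to $\mathcal Z_j$. Then $\mathcal W_j^{-1}\Pi_j\in\mathfrak A_C$.*

*Proof.* The operator is self-adjoint, so one sampler suffices. Condition on a value of $I_C^{\rm com}$. The samplers of $\mathcal W$ preserve this value, so their weight and accuracy bounds hold for the conditional law. All norms and probabilities below are conditional.

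Let $\tau^*$ be the largest finite $\tau_{ki}$. A measurement in $I_j$ taken by time $T-\tau^*$ is known to all of $C$, because its source reaches $j$ and hence all of $C$. Thus $I_j$ has at most $n\tau^*$ measurements outside $I_C^{\rm com}$.

Index by $r$ the pairs formed by a coordinate of agent $j$ and a value of $I_j$ with probability $p_r>0$. Their number $R$ is polynomial in $\sigma$. Choose rationals $\rho_r>0$ with $p_r\le\rho_r^2\le4p_r$, and let $u_r$ be the indicator of $r$ divided by $\rho_r$. The $u_r$ form an orthogonal basis of $\mathcal Z_j$, with norms in $[1/2,1]$. The matrix $\Gamma_{rr'}=\langle u_r,\mathcal Wu_{r'}\rangle$ therefore satisfies $\Gamma\ge\mathbf I/4$, and

$$
\mathcal W_j^{-1}\Pi_jf=\sum_{r,r'}(\Gamma^{-1})_{rr'}\,u_r\,\langle u_{r'},f\rangle .
\tag{5}
$$

To estimate $\Gamma_{rr'}$, draw $\omega$ given $r$ and run a sampler for $\mathcal W$ of accuracy $\eta'$ and weight $w$. Return $(p_r/\rho_r)\,q\,u_{r'}(\omega',a')$. The bias is at most $\eta'$. By (4), the second moment is at most $w^2$, however small $p_r$ is.

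Average $\lceil\eta'^{-2}\rceil$ copies for each entry and symmetrize. The result $\Gamma'$ satisfies $\mathbb E\|\Gamma'-\Gamma\|\le R\eta'(1+w)$. Set $\hat\Gamma=\Gamma'$ if $\Gamma'\ge\mathbf I/8$. Otherwise $\|\Gamma'-\Gamma\|>1/8$, and we set $\hat\Gamma=\mathbf I$. In both cases,

$$
\|\hat\Gamma^{-1}\|\le8,\qquad\|\hat\Gamma^{-1}-\Gamma^{-1}\|\le40\|\Gamma'-\Gamma\|.
$$

The required sampler returns $q=0$ on coordinates not owned by $j$. At a point with index $r$, it draws a fresh $\hat\Gamma$, chooses $r'$ uniformly, draws $(\omega',a')$ given $r'$, and sets

$$
q=R\,(\hat\Gamma^{-1})_{rr'}\,\frac{p_{r'}}{\rho_r\rho_{r'}} .
$$

Its mean is (5) with $\mathbb E\hat\Gamma^{-1}$ in place of $\Gamma^{-1}$. The operator error is at most $40R\eta'(1+w)$. Since $p_r\le\rho_r^2$, the left side of (4) is at most $64R\|f\|^2$. These bounds are uniform in the value of $I_C^{\rm com}$, and a suitable $\eta'$ completes the proof. ∎

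**Lemma 3.** *Suppose that every knot of $V$ has a root, and let $C=\{i:d_i>0\}$. There are a constant $c\ge1$ and an operator $\mathcal Q\in\mathfrak A_C$ with range in $\mathcal Z$ such that*

$$
\|f-\mathcal Qf\|_S\le c\min_{z\in\mathcal Z}\|f-z\|_S\qquad\text{for all }f\in\mathcal H.
\tag{6}
$$

*Proof.* Two positive semi-definite matrices with the same null space give norms $\|\cdot\|_S$ that are equivalent uniformly in $\lambda$. So we may replace $M$ by any rational positive semi-definite matrix with null space $V$. For the same reason, each agent may make a fixed invertible rational change of its own coordinates.

We use induction on $d$. By Definition 1, every knot of a summand of $V$, or of a space $V[C']$, is a knot of $V$.

*Case 1: $V=0$.* Take $M=\mathbf I$ and $\mathcal Q=\Pi$.

*Case 2: $V\ne0$, and either $V$ splits into two nonzero summands or $V_i\ne\mathbb Q^{d_i}$ for some $i$.* After a change of coordinates, $V$ is the sum of two spaces, one of which may be zero, on two disjoint nonempty groups of coordinates. Choose $M$ block diagonal for these groups. Take the direct sum of the two operators given by induction.

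In the remaining cases, $V$ is indecomposable and $V_i=\mathbb Q^{d_i}$ for all $i$.

*Case 3: $\dim V=1$.* Rescale so that $V=\mathbb Q\mathbf 1$. Take $M=\mathbf I-A$ with $A=\mathbf 1\mathbf 1^\intercal/d$, and put $\gamma=\lambda/(1+\lambda)$. The minimizer in (6) solves $\Pi Sz=\Pi Sf$, so it equals

$$
\mathcal Qf=\Big[\sum_{k\ge0}(1-\gamma)\gamma^k(\Pi A)^k\Pi\Big]Sf .
$$

The bracketed operator is self-adjoint. To sample it, draw a geometric $k$, return $q=0$ if $k>(1+\lambda)\ln(1/\eta)$, and otherwise run the sampler of $(\Pi A)^k\Pi$. The weight is $1$ and the error is at most $\eta$.

*Case 4: $\dim V\ge2$.* Then $C$ is a knot, so it has a root $j$. Use the subscript $-$ for the coordinates of the other agents. The null space of $M_{--}$ is $V[C\setminus\{j\}]$, so induction gives an operator $\mathcal Q_-$ for $S_{--}$. Define

$$
\mathcal Rf=\mathcal Q_-\big(f_-+S_{--}^{-1}S_{-j}f_j\big),
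$$

extended by zero on the coordinates of $j$. For $z\in\mathcal Z_-$, completing the square writes $\|f-z\|_S^2$ as $\|f_-+S_{--}^{-1}S_{-j}f_j-z\|_{S_{--}}^2$ plus a nonnegative term that does not involve $z$. Hence

$$
\|(\mathbf I-\mathcal R)f\|_S\le c\min_{z\in\mathcal Z_-}\|f-z\|_S .
\tag{7}
$$

Let $\mathcal W=(\mathbf I-\mathcal R)^*S(\mathbf I-\mathcal R)$. For $u\in\mathcal Z_j$, block $j$ of $(\mathbf I-\mathcal R)u$ is $u$. Since $S\ge\mathbf I$, Lemma 2 applies. The function $u=\mathcal W_j^{-1}\Pi_j\mathcal Wf$ minimizes $\|(\mathbf I-\mathcal R)(f-u)\|_S$ over $\mathcal Z_j$.

Set $\mathcal Qf=u+\mathcal R(f-u)$. Then $\mathcal Q\in\mathfrak A_C$ and $f-\mathcal Qf=(\mathbf I-\mathcal R)(f-u)$. Applying (7) to $f-u'$ and minimizing over $u'\in\mathcal Z_j$ gives (6). ∎

### B. Proof of Theorem 1

By (6), $\mathcal Q$ is the identity on $\mathcal Z$ and $\|\mathcal Q\|_S^2\le\kappa:=(1+c)^2$. We may take $c$ to be an integer. The adjoint of $\mathcal Q$ for the $S$-inner product is $\mathcal Q^\dagger=S^{-1}\mathcal Q^*S$.

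The operator $\mathcal K=\mathcal Q\mathcal Q^\dagger$ is $S$-self-adjoint, has range in $\mathcal Z$, and vanishes on the $S$-orthogonal complement of $\mathcal Z$. For $z\in\mathcal Z$ we have $\langle\mathcal Q^\dagger z,z\rangle_S=\|z\|_S^2$, so $\|\mathcal Q^\dagger z\|_S\ge\|z\|_S$. The spectrum of $\mathcal K$ on $\mathcal Z$ therefore lies in $[1,\kappa]$.

Define

$$
z=\mathcal T\xi,\qquad\mathcal T=\mathbf I-(\mathbf I-\mathcal K/\kappa)^k(\mathbf I-\mathcal Q).
$$

Then $z\in\mathcal Z$. The component of $\xi-z$ that is $S$-orthogonal to $\mathcal Z$ has squared norm $J^*$. Its component in $\mathcal Z$ has squared norm at most $(1-1/\kappa)^{2k}c^2J^*$. So $J(z)\le(1+\varepsilon/2)J^*$ for some $k=O(1+\log(1/\varepsilon))$.

For each of its coordinates, agent $i$ draws $\omega$ given $I_i$ and runs a sampler for $\mathcal T$ of accuracy $\eta$ and weight $w=\sigma^{O(k)}$. It averages $q\,\xi(\omega',a')$ over $R$ independent repetitions. This uses no information beyond $I_i$. Since $\Pi z=z$ and $\|\xi\|^2\le d$, the resulting estimate satisfies

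$$
\mathbb E\|\hat z-z\|_S^2\le d\,\|S\|\,(\eta^2+w^2/R).
$$

Finally, $J(\hat z)\le(1+\varepsilon/3)J(z)+(1+3/\varepsilon)\mathbb E\|\hat z-z\|_S^2$. Taking $R$ and $1/\eta$ polynomial in $w\sigma/(\varepsilon\beta)$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### A. Preliminary results

Fix a knot $C$, with a summand $B$ as in Definition 1. Write an element of $B^8$ as $\nu=(v^\alpha)_{\alpha\in\{0,1\}^3}$, and let $\nu_i=(v_i^\alpha)_\alpha$. For $a\in\mathbb Q^8$, put $a\otimes u=(a_\alpha u)_\alpha$. Let $\delta_\alpha$ denote the unit vectors of $\mathbb Q^8$.

A vector-valued map $F$ on a subset of $B^8$ is *local* if $F_i(\nu)$ depends only on $\nu_i$, for every $i\in N$. We then write $F_i(\nu_i)$.

**Lemma 4.** *Let $\mathcal A\subset\mathbb Q^8$ be a finite set containing the unit vectors. There are a finite set $\Theta\subset B^8$, with $\|\nu\|^2\le1/8$ on $\Theta$, and functionals*

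$$
\Phi_i(h)=\sum_{u\in\mathcal U_i}\phi_{i,u}^\intercal h(u),\qquad i\in C,
$$

*with rational coefficients and finite sets $\mathcal U_i\subset\mathbb Q^{d_i}\setminus\{0\}$, such that the following hold.*

1. *$\Phi_i(h)=1$ whenever $h(u)-u$ is constant.*
2. *For $a\in\mathcal A$ and $u\in\mathcal U_i$, some $\nu\in\Theta$ has $\nu_i=a\otimes u$.*
3. *For local $F:\Theta\to\mathbb R^d$, put $\Phi_i(F;a)=\Phi_i\big(u\mapsto F_i(a\otimes u)\big)$. Then for all $i,j\in C$ and $a\in\mathcal A$,*

$$
\Big|\Phi_j(F;a)-\sum_\alpha a_\alpha\Phi_i(F;\delta_\alpha)\Big|^2\le c\sum_{\nu\in\Theta}F(\nu)^\intercal MF(\nu).
\tag{8}
$$

The proof is given in Appendix C. For the error (1), it comes down to the fact that $F_1(a)+F_2(b)+F_3(-a-b)=0$ on the rationals forces the three functions to be affine with a common slope.

A *gate* consists of an ordered triple of positions in $\{1,\dots,m\}$ and one of four rational orthogonal matrices, padded by the identity to size $8\times8$. The matrices are NOT, Toffoli, $\operatorname{diag}(1,-1)$, and $H\otimes H$, where $H=2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$.

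Consider gates $G_1,\dots,G_L$. When gate $l$ is understood, $s^\alpha$ denotes the string $s\in\{0,1\}^m$ with the three positions of that gate overwritten by $\alpha$. Define functions on $\{0,1\}^m$ by $f_0\equiv1$ and $f_l=G_lf_{l-1}$, where

$$
(G_lf)(s^{\alpha})=\sum_{\alpha'}(G_l)_{\alpha\alpha'}f(s^{\alpha'}).
$$

Each gate preserves the $L^2$ norm for the uniform law on $s$.

**Lemma 5.** *Suppose that the knot $C$ has no root. From the gates and $\lambda$, one can construct in time polynomial in $L,m,\lambda$ an instance with $J^*\le1$ and the following property. Given any filter with error $J$ on this instance, $O(\lambda)$ runs of the filter compute from $s$ an estimate $\hat f(s)$ such that, for uniform $s$,*

$$
\mathbb E\,|\hat f(s)-f_L(s)|^2\le cL^2J/\lambda .
\tag{9}
$$

*Proof.* Apply Lemma 4 with $\mathcal A$ containing the rows of the four gate matrices. Let $i_0,i_1,\dots,i_L$ run cyclically through $C$. Consecutive terms are distinct. Agent $i_l$ will carry $f_l$ from gate $l$ to gate $l+1$.

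*Step 1: Labels and target.* Draw $l\in\{1,\dots,L\}$, $\nu\in\Theta$, and $s\in\{0,1\}^m$ independently and uniformly. Give each $i\in C$ a *label*, which consists of a tag and a string.

| Condition | Tag | String |
|---|---|---|
| $i=i_l$ and $\nu_i=(G_l)_{\alpha\bullet}\otimes u$ with $u\neq0$ | $(\text{wire},l,u)$ | $s^\alpha$ |
| $i=i_{l-1}$, $l\ge2$, and $\nu_i=\delta_\alpha\otimes u$ with $u\ne0$ | $(\text{wire},l-1,u)$ | $s^\alpha$ |
| $i=i_0$ and $l=1$ | $(\text{gate},1,0)$ | $s^{000}$ |
| otherwise | $(\text{gate},l,\nu_i)$ | $s^{000}$ |

The rows of a gate matrix are linearly independent, so $\alpha$ and $u$ are unique when they exist. The target is zero, except that $\xi_{i_0}=\sum_\alpha v^\alpha_{i_0}$ when $l=1$. Its norm is at most one.

*Step 2: Realization on the graph.* For $j\in C$, cut the sequence $1,\dots,L$ between $l$ and $l+1$ whenever $j$ does not reach $i_l$. Since $j$ is not a root, each resulting interval has at most $|C|$ elements.

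Let $\mathcal I_j(l)$ be the interval containing $l$. Let $P_j(l)$ be the set of positions used by the gates in this interval, so that $|P_j(l)|\le3n$. Take $T=m+2$. Agent $j\in C$ measures the following:

- at time $1$, the interval $\mathcal I_j(l)$;
- at time $1+p$, for $1\le p\le m$, the bit $s_p$ if $p\notin P_j(l)$, and $0$ otherwise;
- at time $T$, its tag and the bits of its string at the positions in $P_j(l)$.

Agents outside $C$ measure a constant.

This is a hidden Markov model of polynomial size. Its state holds $l$, $\nu$, a clock, the current bit, and the bits already drawn at the at most $3n^2$ positions in $\bigcup_jP_j(l)$. The measurements and the target are functions of the state.

We claim that for $i\in C$, the label and $I_i$ determine each other. The agent's own measurements clearly determine its label.

Conversely, delays are positive, so $I_i$ contains no other agent's measurement from time $T$. Suppose that $j\in C$ reaches $i$. The tag of $i$ determines $\mathcal I_j(l)$. This is clear for a gate tag. For a tag $(\text{wire},l',u)$, we have $i=i_{l'}$ and $l\in\{l',l'+1\}$, and there is no cut for $j$ between these two values. Moreover, the string of $i$ agrees with $s$ outside $P_j(l)$.

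So the label of $i$ determines all measurements of $j$ before time $T$. The case $j=i$ shows that it also determines $P_i(l)$, and hence the agent's last measurement. This proves the claim. For $i\notin C$, the information $I_i$ does not depend on $\nu$.

*Step 3: The minimum error.* Let $e=\sum_\alpha f_{l-1}(s^\alpha)v^\alpha$ and $z=\xi-e$. We check that $z$ is a valid strategy.

- For a tag $(\text{wire},l',u)$ with string $s'$, we have $z_i=-f_{l'}(s')u$, whichever of the first two rows produced the label.
- In the third row, $z_i=0$ because $f_0\equiv1$.
- In the last row, the label lists everything on which $z_i$ depends.
- Outside $C$, $z_i=0$.

Since $Me=0$, the Cauchy–Schwarz inequality gives

$$
J^*\le\mathbb E\|e\|^2\le\tfrac18\,\mathbb E\sum_\alpha f_{l-1}(s^\alpha)^2=1 .
$$

*Step 4: Deterministic strategies.* Let $z$ be any strategy, and let $e=\xi-z$. Write $z(l,u,s)$ for the estimate of agent $i_l$ when its tag is $(\text{wire},l,u)$ and its string is $s$. Define

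$$
g_0\equiv1,\qquad g_l(s)=-\Phi_{i_l}\big(u\mapsto z(l,u,s)\big)\quad(l\ge1).
$$

For fixed $l$ and $s$, the map $\nu\mapsto e$ is local, by Step 2. The table gives

$$
\Phi_{i_l}\big(e;(G_l)_{\alpha\bullet}\big)=g_l(s^\alpha),\qquad
\Phi_{i_{l-1}}(e;\delta_\alpha)=g_{l-1}(s^\alpha).
$$

For $l=1$, the second identity follows from part 1 of Lemma 4, because $z_{i_0}$ does not depend on $\nu$.

Averaging (8) over $s$ gives $\|g_l-G_lg_{l-1}\|^2\le c\,\mathbb E[e^\intercal Me\mid l]$. The gates are isometries and $g_0=f_0$, so

$$
\|g_L-f_L\|^2\le L\sum_{l=1}^L\|g_l-G_lg_{l-1}\|^2\le cL^2\,\mathbb E[e^\intercal Me]\le cL^2J(z)/\lambda .
$$

*Step 5: Randomized filters.* Let $z_i$ be the mean output of the filter on input $I_i$. Then $J=J(z)+\mathbb E[(\hat z-z)^\intercal S(\hat z-z)]$. Hence $J(z)\le J$ and $\mathbb E\|\hat z-z\|^2\le J$.

The value $g_L(s)$ involves a constant number of labels of agent $i_L$. Each has probability at least $2^{-m}/(L|\Theta|)$, and the corresponding input $I_{i_L}$ is computable from the label. The variance of the output on these labels, averaged over uniform $s$, is therefore at most $cLJ$.

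Replace each mean in $g_L(s)$ by an average of $\lambda$ independent runs, and call the result $\hat f(s)$. This adds at most $cLJ/\lambda$ to the mean-squared error and proves (9). ∎

### B. Proof of Theorem 2

Suppose that a polynomial-time filter satisfies (3). Let $\mathsf F$ be computable in polynomial time, with its outputs on $k$-bit inputs padded to a common length. We show how to invert it.

*Step 1: A Fourier transform.* Let $P:\{0,1\}^k\to\{0,1\}^{k+6}$ be given by a circuit of polynomial size. Use registers $v\in\{0,1\}^k$ and $v'\in\{0,1\}^{k+6}$, and an even number of work bits. A polynomial number of NOT and Toffoli gates computes $v'\cdot P(v)\bmod2$ into a work bit, if the work bits start at zero [20].

Starting from $f_0\equiv1$, apply the following gates.

1. Apply $H\otimes H$ to the work bits in pairs. This concentrates the function on strings whose work bits are zero.
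2. Run the computation, apply the sign gate to its result, and undo the computation.
3. Apply $H\otimes H$ to all bits in pairs.

The result does not depend on the work bits, and it equals

$$
f_L(a,b)=2^{-k-3}\sum_{v,v'}(-1)^{v'\cdot P(v)+a\cdot v+b\cdot v'}=8\sum_{v:\,P(v)=b}(-1)^{a\cdot v}.
$$

By Lemma 5 and (3), we can estimate $f_L$ with mean-squared error at most $2cc_0L^2\lambda^{-\delta}$. Choose $\lambda$ polynomial in $k$ so that this is at most $\eta=1/(5(k+1)^2)$.

*Step 2: Recovering isolated preimages.* Call $v$ *isolated* if no other input has the same image under $P$. Given $b$, choose $a$ and the work bits uniformly. Estimate the sign of $f_L(\cdot,b)$ at $a$ and at the $k$ strings that differ from $a$ in one bit. If $b=P(v)$ with $v$ isolated, the correct signs reveal every bit of $v$.

Let $\eta_b$ be the mean-squared error given $b$. A wrong sign incurs a squared error of at least $64$, so the failure probability $\pi(v)$ is at most $(k+1)\eta_b/64$. Since $\sum_b\eta_b\le2^{k+6}\eta$,

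$$
2^{-k}\sum_{v\text{ isolated}}\pi(v)\le(k+1)\eta .
\tag{10}
$$

*Step 3: Hashing.* For $0\le j\le k$, let $\mathcal V_j$ be the set of $v$ with $2^j\le|\mathsf F^{-1}(\mathsf F(v))|<2^{j+1}$. Choose $j$ uniformly. Choose independent uniform $\mathbb F_2$-linear maps $h_1$ and $h_2$, with $j+3$ and $k-j+3$ output bits respectively. Put

$$
P(v)=\big(h_1(v),\,h_2(\mathsf F(v))\big).
$$

Consider separately the inputs that have the same value of $\mathsf F$ as $v$ and those that do not. A union bound shows that $v\in\mathcal V_j$ fails to be isolated with probability at most

$$
2^{j+1}2^{-j-3}+2^k2^{-k-6}=17/64 .
$$

Given a challenge $y$, choose $b_1\in\{0,1\}^{j+3}$ uniformly and run Step 2 on $b=(b_1,h_2(y))$. For isolated $v\in\mathcal V_j$, the events $\{y=\mathsf F(v),\ b_1=h_1(v)\}$ are disjoint. Each has probability at least $2^{j-k}2^{-j-3}=2^{-k}/8$.

Using (10) and averaging over $j,h_1,h_2$, we find a preimage of $y$ with probability at least

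$$
\frac1{8(k+1)}\Big(\frac{47}{64}-(k+1)^2\eta\Big)\ge\frac1{16(k+1)} .
$$

Hence $\mathsf F$ is not one-way.

The reduction only runs the filter on classical inputs, so it also applies to quantum filters. For circuits designed offline, note that the instance depends on $(j,h_1,h_2)$ but not on $y$. Fix a choice of $(j,h_1,h_2)$ with at least the average success probability, and build the circuit for that one instance into the inverter. ∎

## Appendix C. Proof of Lemma 4

We use two standard facts.

- *Fitting's lemma* [21, §19]. Suppose that a nonzero finite-dimensional algebra has no idempotents other than $0$ and $1$. Then its non-invertible elements form a nilpotent two-sided ideal, and the quotient is a division algebra.
- *Krull's intersection theorem* [22, Thm. 10.17]. Let $Y$ be a finitely generated module over a commutative Noetherian ring, and let $\mathfrak m$ be an ideal. Then every element of $\bigcap_k\mathfrak m^kY$ is annihilated by an element of $1+\mathfrak m$.

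*Step 1: The functionals.* Let $V[C]$ split into $B$ and $B'$, and let $K_i=\{v\in B:v_i=0\}$. Let $\mathcal E$ be the algebra of $\mathbb Q$-linear maps $A:B\to B$ with $AK_i\subseteq K_i$ for all $i$.

An idempotent $A\in\mathcal E$ splits $B$ into its image and its kernel. Indeed, if $Av=v$, $Av'=0$, and $v_i=v_i'$, then $v=A(v-v')\in K_i$. Since $B$ is indecomposable, Fitting's lemma applies. Let $\mathcal N$ be the nilpotent ideal, and let $D=\mathcal NB$.

For $i\in C$, the module $W_i=B/(K_i+D)$ is nonzero. Otherwise $B=K_i+\mathcal N^kB$ for all $k$, which gives $B=K_i$. Since $W_i$ is a module over the division algebra $\mathcal E/\mathcal N$, it is a direct sum of copies of that algebra. Therefore

$$
\operatorname{tr}_0(A)=\frac{\operatorname{Tr}(A\mid W_i)}{\dim_{\mathbb Q}W_i}
$$

does not depend on $i\in C$.

Choose $b^1,\dots,b^r\in B$ that represent a basis of $W_i$. Their $i$-th blocks are nonzero. The dual functionals vanish on $K_i$, so they have the form $v\mapsto\phi_p^\intercal v_i$. Since $B_i\cap B_i'=0$, we may choose each $\phi_p$ to vanish on $B_i'$. Define

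$$
\Phi_i(h)=\frac1{2r}\sum_{p=1}^r\phi_p^\intercal\big(h(b_i^p)-h(-b_i^p)\big).
$$

Part 1 holds. Part 2 holds once $\Theta$ contains all the points $\pm a\otimes b^p$, for all $a\in\mathcal A$ and all $i\in C$. We call these the *evaluation points*.

Fix $i,j\in C$ and $a\in\mathcal A$. Let $\Psi(F)$ be the expression inside the absolute value in (8), regarded as a linear combination of values of $F$ at the evaluation points.

*Step 2: Smooth local maps.* Let $F:B_{\mathbb R}^8\to B_{\mathbb C}$ be smooth and local. By locality, its partial derivative $A_\alpha(\nu)$ with respect to $v^\alpha$ lies in $\mathcal E_{\mathbb C}$.

Let $k\in C$ and $\mu\in(K_k)_{\mathbb R}^8$. The map $F(\cdot+\mu)-F$ takes values in $(K_k)_{\mathbb C}$, and so does the linear map $A_\alpha(\nu+\mu)-A_\alpha(\nu)$. Elements of $\mathcal E$ with range in $K_k$ are not invertible, so they lie in $\mathcal N$. The range condition is a system of rational linear equations. Hence

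$$
A_\alpha(\nu+\mu)-A_\alpha(\nu)\in\mathcal N_{\mathbb C}.
$$

By Lemma 1, such shifts $\mu$ generate $B_{\mathbb R}^8$. Thus each $A_\alpha$ is constant modulo $\mathcal N_{\mathbb C}$. Integrating along a segment gives

$$
F(\nu)\equiv F(0)+\sum_\alpha A_\alpha(0)v^\alpha\pmod{D_{\mathbb C}} .
$$

It follows that $\Phi_k(F;a')=\sum_\alpha a'_\alpha\operatorname{tr}_0(A_\alpha(0))$ for every $k\in C$ and $a'\in\mathcal A$. So $\Psi(F)=0$.

*Step 3: Finitely many constraints suffice.* Put $X_k=K_k^8$. Choose a lattice $\Lambda_0\subset B^8$ of full rank that contains the evaluation points. For each $Z\subseteq C$, the group $\sum_{k\in Z}(\Lambda_0\cap X_k)$ has finite index in $\Lambda_0\cap\sum_{k\in Z}X_k$. Let $q$ be a common multiple of these indices, and put $\Lambda=\Lambda_0/q$. Then

$$
\Lambda_0\cap\sum_{k\in Z}X_k\ \subseteq\ \sum_{k\in Z}(\Lambda\cap X_k)\qquad\text{for all }Z\subseteq C.
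\tag{11}
$$

The finite linear combinations of evaluations of maps $F:\Lambda\to B_{\mathbb C}$ form a module $Y$ over the Laurent polynomial ring $\mathbb C[\Lambda]$, which acts by translation. This module is free of finite rank, and its algebraic dual is the space of all such maps. Let $Y_0$ be the submodule spanned by the locality constraints, that is, by the coordinates of $F_k(\nu+\mu)-F_k(\nu)$ with $\nu\in\Lambda$ and $\mu\in\Lambda\cap X_k$.

We claim that $\Psi\in Y_0$. Suppose not, and take a maximal ideal $\mathfrak m$ containing the annihilator of the class of $\Psi$ in $Y/Y_0$. By Krull's theorem, $\Psi\notin Y_0+\mathfrak m^\ell Y$ for some $\ell$. So there is a local map $F$ on $\Lambda$ that is annihilated by $\mathfrak m^\ell$ and has $\Psi(F)\ne0$.

By the Nullstellensatz, $\mathfrak m$ corresponds to a character $\chi:\Lambda\to\mathbb C^\times$. All differences of order $\ell$ of $F/\chi$ vanish. Hence $F=\chi\,p$ for a polynomial map $p$ with values in $B_{\mathbb C}$.

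Let $Z=\{k:p_k\not\equiv0\}$. For $k\in Z$ and $\mu\in\Lambda\cap X_k$, locality gives

$$
\chi(\mu)\,p_k(\nu+\mu)=p_k(\nu).
$$

Comparing the terms of highest degree yields $\chi(\mu)=1$. Then $p_k$ is invariant under $\Lambda\cap X_k$ and, being a polynomial, under $(X_k)_{\mathbb R}$.

By (11), $\chi=1$ on $\Lambda_0\cap\sum_{k\in Z}X_k$, which is a direct summand of $\Lambda_0$. So $\chi=\exp\psi$ on $\Lambda_0$, for a complex-valued linear form $\psi$ that vanishes on $\sum_{k\in Z}X_k$. The map $(\exp\psi)\,p$ is smooth and local on $B_{\mathbb R}^8$, and it agrees with $F$ at the evaluation points. Step 2 gives $\Psi(F)=0$, a contradiction.

Thus $\Psi$ is a finite linear combination of locality constraints. Let $\Theta$ consist of $0$, the evaluation points, and all points that appear in these combinations, for the finitely many choices of $(i,j,a)$.

*Step 4: The inequality.* Let $F:\Theta\to\mathbb R^d$ be local, with $MF(\nu)=0$ for all $\nu\in\Theta$. For $k\notin C$ we have $\nu_k=0$, so $F_k$ is constant. Hence $F-F(0)$ takes values in $V[C]_{\mathbb R}$.

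The projection onto $B$ along $B'$ acts separately on each agent's block, so it preserves locality. Neither subtracting $F(0)$ nor applying this projection changes any $\Phi_k(F;a)$. Step 3 therefore gives $\Psi(F)=0$.

On the finite-dimensional space of local maps on $\Theta$, the linear form $\Psi$ thus vanishes on the null space of the positive semi-definite form $\sum_\nu F(\nu)^\intercal MF(\nu)$. This proves (8).

Finally, multiply $\Theta$ and all the $b^p$ by a small positive rational number, and divide the $\phi_p$ by the same number. The three properties are preserved, and $\|\nu\|^2\le1/8$ holds on $\Theta$. ∎
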